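# Gradient Dominance and Regularity Conditions for Deep Nonlinear Networks from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonlinear neural networks, gradient dominance is known near full-rank minimizers and near carefully scaled initial points. Such local results do not say whether training reaches a region where the condition holds. We show that it does, at every depth. Consider a fully connected network with $m$ linearly independent inputs, arbitrary labels, a smoothed leaky ReLU activation, and widths that drop by at least $m$ after each hidden layer. From almost every initialization, gradient flow on the square loss stays bounded, satisfies gradient dominance along its whole path, and converges exponentially to zero loss. The regularity condition holds along the tail of the path, and gradient descent with a small step converges linearly. For tanh, sigmoid and softplus networks whose hidden widths are at least $m$ plus the output dimension, the same conclusions hold for almost every bounded trajectory.

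## 1 Introduction

Gradient methods routinely fit deep networks to their training data, although the loss is nonconvex, has degenerate saddle points, and has unbounded sublevel sets. One way to explain this is to find properties of the landscape that can replace convexity.

Two such properties are widely used. Let $x^*$ be a global minimizer of $f$. The *gradient dominance condition* at a point $x$ is
$$f(x)-f(x^*)\le\lambda\|\nabla f(x)\|^2 ,$$
and it gives linear convergence of the loss (Karimi et al., 2016). The *regularity condition* is
$$\langle\nabla f(x),x-x^*\rangle\ge\alpha\|\nabla f(x)\|^2+\beta\|x-x^*\|^2 ,$$
and it gives linear convergence of the iterates (Candès et al., 2015).

Zhou and Liang (2017) studied both conditions for linear, linear residual and one-hidden-layer networks with an invertible input matrix. They proved gradient dominance near full-rank global minimizers, and the regularity condition along certain directions. They asked whether these results extend to deep nonlinear networks, and whether they can be used to prove that training converges.

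The local extension is easy, because gradient dominance holds wherever the weight matrices are well conditioned (Proposition 1). The difficulty is that training might drive a weight matrix toward rank deficiency, at a degenerate saddle or on the way to infinity. Existing proofs prevent this by keeping the weights near a good initial point, or by using conservation laws that general activations do not have. We show that it happens with probability zero.

### 1.1 Our Contributions

**Gradient dominance and global convergence:** For pyramidal nonlinear networks of any depth, almost every trajectory satisfies gradient dominance at all times and converges exponentially to zero loss (Theorem 1). All layers are trained. Nothing is assumed about the scale of the initialization, the labels, or the distance that the weights travel. Boundedness is part of the conclusion. To our knowledge, no such result was known for deep nonlinear networks in the standard parameterization.

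**No rank collapse:** If a layer has at least $m$ more inputs than outputs, its least singular value almost surely does not decay like any power of time (Theorem 2). This holds for all data and for diverging trajectories. The same method handles bounded trajectories of networks that are not pyramidal (Theorem 4).

**Regularity condition:** Almost every trajectory eventually satisfies the regularity condition with respect to its own limit (Theorem 5). So the restriction on directions in Zhou and Liang (2017) is met automatically during training.

### 1.2 Related Work

**Convergence for nonlinear networks:** Gori and Tesi (1992) and Nguyen and Hein (2017) showed that critical points of pyramidal networks are global minimizers under full-rank conditions. The closest convergence results are those of Nguyen and Mondelli (2020), for pyramidal networks with smooth leaky activations, and Chatterjee (2022), for linearly independent inputs. Both permit smaller widths than we do, and the first permits more general data. Both need an initialization that keeps the weights in a controlled neighborhood. The same is true of kernel-regime analyses (Du et al., 2019; Liu et al., 2022). Oymak and Soltanolkotabi (2019) allow any initial point for one hidden layer with fixed output weights. Mean-field results (Chizat and Bach, 2018) concern the infinite-width limit and assume that the flow converges.

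**Linear networks and saddle points:** Bah et al. (2022) used conservation laws to prove convergence to critical points in deep linear networks. Josz and Ouyang (2026) and Elhishi et al. (2026) showed that gradient dominance can fail at degenerate minimizers. Avoidance of strict saddles (Lee et al., 2016) does not cover degenerate saddles or divergence. Moving a layer without changing the network output is a standard device in landscape analysis (Laurent and von Brecht, 2018), and we use it dynamically.

**Gradient flows of definable functions:** Our tools come from Kurdyka (1998) and Kurdyka et al. (2000). Do et al. (2026) treat limiting directions at infinity. Ding (2026) proved that convergent analytic gradient trajectories do not oscillate, and arXiv:2612.33902 treats definable potentials. We need non-oscillation for possibly unbounded trajectories. We include a full proof (Proposition 2) and claim no priority for that statement.

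## 2 Preliminaries

### 2.1 Deep Nonlinear Networks

Let $X\in\mathbb R^{d_0\times m}$ and $Y\in\mathbb R^{d_l\times m}$ be the data, with $l\ge2$. Let $W=(W_1,\dots,W_l)$, where $W_k\in\mathbb R^{d_k\times d_{k-1}}$. Set
$$Z_0=X,\qquad Z_k=\sigma(W_kZ_{k-1}),\qquad E=W_lZ_{l-1}-Y,\qquad g(W)=\tfrac12\|E\|_F^2 ,$$
with $\sigma$ applied entrywise. We study the flow $\dot W=-\nabla g(W)$. For a $p\times q$ matrix, $\eta_{\min}$ denotes the least of its $\min(p,q)$ singular values, which may be zero. The following bound is essentially due to Gori and Tesi (1992).

**Proposition 1.** *If $\operatorname{rank}X=m$, $\sigma'\ge\gamma>0$ and $d_1\ge\dots\ge d_l$, then*
$$\|\nabla g(W)\|^2\ge2\gamma^{2(l-1)}\eta_{\min}^2(X)\prod_{k=2}^l\eta_{\min}^2(W_k)\;g(W).$$

### 2.2 Definable Functions

*Definable* means globally subanalytic (van den Dries and Miller, 1996). This class contains the semialgebraic functions, $\arctan$, and restrictions of analytic functions to compact boxes. It is closed under composition. Examples of definable activations with $\sigma'\ge\gamma$ are $\gamma x+\arctan x$, the smoothed parametric ReLU
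$$\sigma(x)=\tfrac{1+\gamma}2x+\tfrac{1-\gamma}2\sqrt{x^2+\epsilon^2}\qquad(0<\gamma<1,\ \epsilon>0),$$
and convex $C^2$ splines that equal $\max(x,\gamma x)$ outside a small interval.

Let $f:\mathbb R^n\to\mathbb R$ be $C^2$, definable and bounded below, and let $x_t$ be its gradient flow from $x$. The flow exists for all $t\ge0$, and $|x_t|=O(\sqrt t)$ by the Cauchy–Schwarz inequality.

**Proposition 2.** *Every definable subset of $\mathbb R\times\mathbb R^n$ either contains $(t,x_t)$ for all large $t$ or excludes it for all large $t$.*

Hence every definable function of $(t,x_t)$ has a limit in $[-\infty,\infty]$. Choose definably the eigenvalues $a_i(t)$ and orthonormal eigenvectors $o_i(t)$ of $t\nabla^2f(x_t)$, and put
$$\alpha_i=\lim_{t\to\infty}a_i(t),\qquad U(x)=\operatorname{span}\{\lim_{t\to\infty}o_i(t):\alpha_i\le0\}.$$
We call the $\alpha_i$ the *exponents* of the trajectory. Informally, $U(x)$ consists of the directions that the flow does not contract at a polynomial rate.

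## 3 Gradient Dominance Condition

### 3.1 Pyramidal Networks

Our main result is the following.

**Theorem 1.** *Let $\sigma$ be $C^2$ and definable, with $\sigma'\ge\gamma>0$. Let $\operatorname{rank}X=m$, let $Y$ be arbitrary, and suppose that*
$$d_{k-1}\ge d_k+m\qquad(k=2,\dots,l).$$
*For Lebesgue-almost every $W(0)$, the flow converges to a point $W^*$ with $g(W^*)=0$, and $W_2^*,\dots,W_l^*$ have full row rank. There is $\lambda>0$ such that $g\le\lambda\|\nabla g\|^2$ on the whole trajectory and in a neighborhood of $W^*$. Consequently,*
$$g(W(t))\le e^{-t/\lambda}g(W(0)),\qquad\|W(t)-W^*\|\le2\sqrt{\lambda\,g(W(t))}.\tag{1}$$

For a scalar output, the widest layer needs only $(l-1)m+1$ neurons. The theorem covers every initialization that has a density, including arbitrarily small ones. If $\sigma(0)=0$, $l\ge3$ and $Y\ne0$, these start next to a suboptimal critical point with zero Hessian. The constant $\lambda$ depends on $W(0)$.

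The proof is unchanged if biases are added, or if $X$ is the output of a fixed feature map. Some condition on the data is to be expected, since wide networks can have suboptimal local minima when $m$ is large relative to $d_0$ (Ding, Li and Sun, 2022).

Theorem 1 follows from Proposition 1 and the next result.

**Theorem 2.** *Let $\sigma$ be $C^2$ and definable, and let $X,Y$ be arbitrary. Suppose that $d_{k-1}\ge d_k+m$ for some $k$. Then for almost every $W(0)$ and every $a>0$, we have $\eta_{\min}(W_k(t))\ge t^{-a}$ for all large $t$.*

The width condition provides a direction $uv^\top$ that is normal to the rank-deficient matrices and along which the loss is constant. The next theorem shows that the flow cannot contract such a direction.

### 3.2 Manifolds That Attract the Flow

**Theorem 3.** *Let $f$ be as in Section 2.2. Let $S\subset\mathbb R^n$ be a definable $C^1$ manifold and $\pi:\mathbb R^n\to\mathbb R^n$ a definable map. The following hold for almost every $x$.*

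*(a) All exponents are at least $-1/2$. If the trajectory is bounded, they are nonnegative.*

*(b) Suppose that, for some $a>0$ and all large $t$, $\pi(x_t)\in S$ and $|x_t-\pi(x_t)|\le t^{-a}$. Then $U(x)\subset\lim_{t\to\infty}T_{\pi(x_t)}S$.*

The manifold need not be invariant or consist of critical points, and the trajectory need not converge.

### 3.3 Networks of Arbitrary Shape

**Theorem 4.** *Let $\sigma$ be real analytic with $\sigma'$ nowhere zero. Let $\operatorname{rank}X=m$ and $d_k\ge m+d_l$ for $1\le k<l$. For almost every $W(0)$, one of the following holds.*

- *$\|W(t)\|\to\infty$.*
- *The flow converges to a point $W^*$ with $g(W^*)=0$, gradient dominance holds on the trajectory and near $W^*$, and (1) holds.*

This includes tanh, sigmoid and softplus networks of constant width.

## 4 Regularity Condition

The global minimizers near $W^*$ form a manifold of positive dimension. So the regularity condition with respect to $W^*$ cannot hold on a full neighborhood. It does hold where training goes.

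**Theorem 5.** *Let $W(t)\to W^*$ be a trajectory as in Theorem 1, or as in the second case of Theorem 4. Let $K$ bound the norm of the Jacobian of $E$ near $W^*$. For all large $t$, the point $W=W(t)$ satisfies*
$$\langle\nabla g(W),W-W^*\rangle\ge\frac1{4K^2}\|\nabla g(W)\|^2+\frac1{8\lambda}\|W-W^*\|^2 .$$

**Corollary 1.** *For each such $W(0)$ there is $s_0>0$ such that gradient descent from $W(0)$, with any constant step $s\in(0,s_0]$, converges linearly to a point of zero loss.*

## 5 Conclusion

For pyramidal nonlinear networks on linearly independent inputs, training reaches the region of gradient dominance from almost every initial point. Our argument gives no quantitative bound on $\lambda$ or $s_0$. It does not cover the nonsmooth parametric ReLU or the square case $d_k=m$, and it does not exclude divergence in Theorem 4. These questions remain open.

# Supplementary Materials

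Section A deduces the results on networks from Theorem 3 and Proposition 2, which are proved in Sections B and C. Notation introduced in a proof is local to it. We use the following standard facts.

**(F1)** Definable sets admit $C^j$ cell decompositions and definable choice. The frontier of a definable set has smaller dimension. A definable function that is continuous on each fiber of a projection is jointly continuous over the complement of a lower-dimensional subset of the base. Continuous definable functions on $\mathbb R^n$ grow at most polynomially (van den Dries, 1998; van den Dries and Miller, 1996).

**(F2)** For a definable $w:\mathbb R^k\to\mathbb R$, there are a constant $C$ and a nonempty closed definable set $S$ with $\dim S<k$ such that $|\nabla w|\le C|w|/\operatorname{dist}(\cdot,S)$ off $S$. One constant serves a whole definable family. This follows from the preparation theorem (Lion and Rolin, 1997) applied in each variable: on each cell it gives $|\partial_kw|\le C|w|/|x_k-\theta(x_1,\dots,x_{k-1})|$ with $\theta$ definable.

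**(F3)** A definable family of subsets of $\mathbb R^N$ splits into finitely many definable families of *quasi-convex* sets. In each such set, any two points are joined by a path of length at most $M$ times their distance, where $M$ depends only on $N$ (Kurdyka and Parusiński, 2006).

**(F4)** In a definable family of subsets of $[0,1]^p$ with empty interior, each member meets $O(h^{1-p})$ cubes of the grid of mesh $h$, uniformly over the family (Yomdin and Comte, 2004).

## A Proof of Main Results

### Proof of Proposition 1

Put $\Delta_l=E$ and $\Delta_{k-1}=\sigma'(W_{k-1}Z_{k-2})\circ(W_k^\top\Delta_k)$, where $\circ$ is the entrywise product. Then $\nabla_{W_1}g=\Delta_1X^\top$. We have $\|\Delta_1X^\top\|_F\ge\eta_{\min}(X)\|\Delta_1\|_F$ and $\|\Delta_{k-1}\|_F\ge\gamma\,\eta_{\min}(W_k)\|\Delta_k\|_F$. Multiplying these bounds gives the claim. ∎

### Proof of Theorem 2

Let $\pi(W)$ be obtained by replacing $W_k$ with a nearest matrix $W_k'$ of rank less than $d_k$. Then $\|W-\pi(W)\|=\eta_{\min}(W_k)$. Since $\dim\ker W_k'\ge d_{k-1}-d_k+1>m$, there are unit vectors
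$$u\in\ker W_k'^{\top},\qquad v\in\ker W_k'\cap\ker Z_{k-1}^\top .$$
Make these choices definably. Let $N(W)$ be the unit direction that equals $uv^\top$ in layer $k$ and zero elsewhere. It has two properties.

- It is normal at $\pi(W)$ to the manifold $S_j=\{\operatorname{rank}W_k=j\}$, where $j=\operatorname{rank}W_k'$.
- The loss is constant on the line $W+\mathbb RN$, because $uv^\top Z_{k-1}=0$ and $Z_{k-1}$ does not depend on $W_k$.

By the second property, along every trajectory,
$$\sum_ia_i(t)\,\langle N(W(t)),o_i(t)\rangle^2=0 .\tag{2}$$

Take $W(0)$ outside the null sets that Theorem 3 gives for $\pi$ and $S_0,\dots,S_{d_k-1}$. Suppose that the conclusion fails for some $a$, which we may take rational. By Proposition 2, $\eta_{\min}(W_k(t))<t^{-a}$ for all large $t$, the point $\pi(W(t))$ stays in one $S_j$, and $N(W(t))$ tends to a unit vector $N_\infty$.

Theorem 3(b) gives $N_\infty\perp U(W(0))$. The terms of (2) with $\alpha_i\le0$ therefore tend to zero, since these $\alpha_i$ are finite by Theorem 3(a). The other terms are eventually nonnegative. At least one of them has a positive or infinite limit, because $N_\infty\neq0$. This contradicts (2). ∎

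### Proof of Theorem 1

Apply Theorem 2 to $k=2,\dots,l$ with $a=1/(4(l-1))$. By Proposition 1, $\dot g\le-ct^{-1/2}g$ for large $t$, so $g(W(t))=O(e^{-2c\sqrt t})$. Also,
$$\int_j^{j+1}\|\dot W\|\,dt\le g(W(j))^{1/2}.$$
Hence $W(t)$ converges to a zero $W^*$ of $g$, faster than any power of $t$. If $\eta_{\min}(W_k^*)=0$ for some $k\ge2$, then $\eta_{\min}(W_k(t))\le\|W(t)-W^*\|$, contrary to Theorem 2. So these matrices have full row rank, and Proposition 1 gives gradient dominance near $W^*$.

Unless the trajectory is constant, $\nabla g$ does not vanish on the compact part of it outside this neighborhood. So one $\lambda$ serves everywhere. Finally, (1) follows from $\dot g\le-g/\lambda$ and $\frac d{dt}\sqrt g\le-\|\dot W\|/(2\sqrt\lambda)$. ∎

### Proof of Theorem 4

By Łojasiewicz's gradient inequality, a trajectory that does not tend to infinity converges to a critical point $W^*$. Moreover $\|W(t)-W^*\|\le t^{-a}$ for some $a>0$ and all large $t$. It suffices to treat trajectories contained in a fixed ball. Multiply $g$ by a nonnegative, compactly supported, semialgebraic $C^2$ cutoff that equals one on a larger closed ball $\mathcal B$. Then Theorem 3 applies.

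Fix a sample. Let $D_k$ be the invertible diagonal matrix of the values of $\sigma'$ in layer $k$ for this sample. Put
$$B_l=I,\qquad B_{k-1}=D_{k-1}W_k^\top B_k .$$
We claim that, outside a null set, every $B_k$ is injective at $W^*$. Suppose that $B_k$ is injective there, while $B_{k-1}$ has rank $j<d_l$.

Let $\pi$ be a definable nearest-point map to $\mathcal B\cap\{\operatorname{rank}B_{k-1}\le j\}$. Then $\|W(t)-\pi(W(t))\|\le t^{-a}$. Eventually $\pi(W(t))$ stays in one cell $S$ of a fixed decomposition of $\mathcal B\cap\{\operatorname{rank}B_{k-1}=j\}$. For $\tau$ tangent to $S$, the derivative $dB_{k-1}(\tau)$ maps $\ker B_{k-1}$ into $\operatorname{im}B_{k-1}$. The rank is also $j$ at $W^*$, so this property passes to the limit. By Theorem 3(b), it holds at $W^*$ for all $\tau\in U(W(0))$.

The subspace $V=\lim_t\ker Z_{k-1}(t)^\top$ has dimension at least $d_{k-1}-m>j$. At $W^*$, choose $v\in V$ with $D_{k-1}v\notin\operatorname{im}B_{k-1}$, choose $e\in\ker B_{k-1}\setminus\{0\}$, and put $u=B_ke\ne0$. Let $N=uv^\top$ in layer $k$.

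The direction $N$ is a limit of directions $uv(t)^\top$ with $v(t)^\top Z_{k-1}(t)=0$, and these satisfy (2). All exponents are nonnegative by Theorem 3(a), so (2) forces $N\in U(W(0))$. But moving $W^*$ along $N$ changes neither $D_{k-1}$ nor $B_k$. Thus
$$dB_{k-1}(N)\,e=|u|^2D_{k-1}v\notin\operatorname{im}B_{k-1},$$
a contradiction. This proves the claim.

Each column of $\Delta_1$ is the corresponding $B_1$ applied to a column of $E$. So $\|\nabla_{W_1}g\|_F\ge c\|E\|_F$ near $W^*$. Since $W^*$ is critical, $g(W^*)=0$. The rest follows as in Theorem 1. ∎

### Proof of Theorem 5 and Corollary 1

Let $J$ be the Jacobian of $E$. Since $E(W^*)=0$, we have $J(W)(W-W^*)=E(W)+O(\|W-W^*\|^2)$. By (1), for large $t$,
$$\langle\nabla g,W-W^*\rangle=2g+O(g^{3/2})\ge g .$$
Now use $\|\nabla g\|^2\le2K^2g$ and $\|W-W^*\|^2\le4\lambda g$. This proves the theorem.

For the corollary, let gradient dominance hold on the ball of radius $2R$ about $W^*$. For small $s$, a step from a point within distance $R$ of $W^*$ gives $g_{j+1}\le g_j-\frac s2\|\nabla g_j\|^2$. Hence
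$$g_{j+1}\le\Big(1-\frac s{2\lambda}\Big)g_j,\qquad s\|\nabla g_j\|\le4\sqrt\lambda\,\big(\sqrt{g_j}-\sqrt{g_{j+1}}\big).$$
So the open set $\{\|W-W^*\|+4\sqrt{\lambda g}<R\}$ is invariant, and iterates in it converge linearly. The flow enters this set in finite time. By convergence of Euler's method, so does gradient descent for all small $s$. ∎

## B Proof of Theorem 3

We split the trajectories up to time $T$ into few classes. On each class, the flow agrees with a small Lipschitz perturbation of a diagonal linear system. We then compare volumes.

**Step 0: Reductions.** By Proposition 2, the germs at $t=\infty$ of definable functions of $(t,x_t)$ form an ordered field $\mathcal H$ that is closed under differentiation. A prime denotes $t\,d/dt$, the derivative in $\log t$. Every germ has a limit in $[-\infty,\infty]$, which gives two facts:

- if $h$ is bounded, then $h'\to0$;
- if $1\le|h|\le t^N$, then $h'/h$ has a finite limit.

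By (F1), $|a_i|\le t^N$ for some $N$. Also $f$ is $C^{n+3}$ off a closed definable null set. After discarding a null set of $x$, trajectories eventually avoid this set.

Order the eigenvalues so that $|a_1|\ge\dots\ge|a_n|$. Let $\alpha_1,\dots,\alpha_p$ be the infinite exponents. Call these indices *fast* and the others *slow*. The *data* of a trajectory are its exponents, its limiting eigenvectors and, for (b), the limiting tangent space.

The data range over a second countable space. So it suffices to fix data that violate the theorem, and a rational $a$, and to prove the following for some $\epsilon>0$. The set $A$ of points that satisfy the relevant hypothesis, have the same infinite exponents, and have all other data within $\epsilon$ of the fixed data, is null.

From now on, $\alpha_i$ are the fixed exponents, and the fixed eigenvectors are the coordinate axes. Constants $C$ depend only on $n$ and the fixed data. We may split $A$ into countably many parts. Thus any estimate that holds for large $t$ may be taken uniform on $A$ for $t\ge t_0$. Constants created in this way are written $C'$. They do not depend on $T$.

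**Step 1: Coordinates.** For a function $G(t,x)$, put $G'=t\partial_tG-t\langle\nabla f,\nabla G\rangle$, and let $dG$ be its differential in $x$. We differentiate linear forms along the trajectory by means of the variational equation, so that $(dG)'=d(G')$. We measure fast variables by their time derivatives, an idea familiar from slow manifolds (Gear et al., 2005). Put
$$G_i=x_i^{(p+1-i)},\quad w_i=a_{i+1}\cdots a_p\quad(i\le p),\qquad G_i=x_i,\quad w_i=1\quad(i>p).$$
We claim that for $x\in A$ and large $t$, the forms $\eta_i=dG_i/w_i$ are a basis and satisfy, on every vector,
$$|dG_i'/w_i+a_i\eta_i|\le C\epsilon(1+|a_i|)|\eta|\quad(\text{all }i),\qquad|dx_i|\le C\epsilon|\eta|\quad(i\le p).\tag{3}$$

Write $\epsilon[\omega]$ for a linear combination of the forms $\omega$ whose coefficients lie in $\mathcal H$ and have limits bounded by $C\epsilon$. Write $R$ for any matrix over $\mathcal H$ whose limit is within $C\epsilon$ of the identity. Let $A_q=\operatorname{diag}(a_1,\dots,a_q)$.

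We use downward induction on $q$. At stage $q$ we have a basis $\eta_i=dG_i/w_i$ with provisional $G_i,w_i$, a germ $\mu$, and forms $\zeta_i=dG_i'/(w_i\mu)$ for $i\le q$. They satisfy
$$\mu A_q^{-1}R\zeta=-\eta_{\le q}+\epsilon[\eta],\qquad\eta_i'=-a_i\eta_i+(1+|a_i|)\,\epsilon[\eta,\zeta]\quad(i>q).\tag{4}$$

At stage $p$, take $\eta=dx$ and $\mu=1$. The variational equation reads $R\eta'=-A_n(\eta+\epsilon[\eta])$. Solve its slow rows for $\eta'_{>p}$ and substitute in the fast rows. This gives (4). At later stages, $\mu=a_{q+1}$.

Assume (4) with $q\ge1$, and put $\tilde\eta=(\zeta,\eta_{>q})$. Since $\|\mu A_q^{-1}\|\le1$, we have $|\eta|\le C|\tilde\eta|$. So $\tilde\eta$ is a basis, the rows $i>q$ keep their form, and $|\eta'|\le C|\mu||\tilde\eta|$. Moreover $\eta'_{\le q}=\mu(\zeta+\epsilon[\tilde\eta])$. Indeed, $w_i'/w_i$ is zero at stage $p$, and at later stages it is bounded while $|\mu|\to\infty$.

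Differentiate the first identity in (4) and multiply by $A_q/\mu$. Bounded coefficients have derivatives that tend to zero, the ratios $a_i'/a_i$ are bounded for fast $i$, and $A_q^{-1}\to0$. We obtain
$$R\zeta'=-A_q(\zeta+\epsilon[\tilde\eta]).$$
Solve the last row for $\zeta_q'$ and substitute in the other rows, using $|a_q|\le|a_i|$ for $i<q$. This gives (4) at stage $q-1$, for the basis $\tilde\eta$ and $\mu=a_q$.

Stage $0$ gives the first part of (3). The second part follows from the first identity at stage $p$, since $A_p^{-1}\to0$.

**Step 2: From differentials to differences.** Take nonzero parameters $b_1,\dots,b_p$, and set $b_i=\alpha_i$ for $i>p$. Put $\mu_i=|b_i|$ for fast $i$ and $\mu_i=1$ for slow $i$. Let $w_i(b)$ be $w_i$ with each $a_j$ replaced by $b_j$. Define
$$y_i=G_i/w_i(b),\qquad z_i=G_i'/(w_i(b)\mu_i).$$
Let $\Omega_{t,b}$ be the definable set of points $x$, in the smooth locus of $f$, at which
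$$|dz_i+(b_i/\mu_i)\,dy_i|\le C\epsilon|dy|\quad(\text{all }i),\qquad|dx_i|\le C\epsilon|dy|\quad(i\le p).$$

Apply (F3) to the images of these sets under $x\mapsto(x,y,z)$. For two points in the same piece, integrate the inequalities along a short path. The left sides become differences, which we denote by $\Delta$, and they are bounded by $C\epsilon|\Delta(x,y,z)|$. Since $x_i=y_i$ for slow $i$, for small $\epsilon$ this gives
$$|\Delta z_i+(b_i/\mu_i)\Delta y_i|\le C\epsilon|\Delta y|\quad(\text{all }i),\qquad|\Delta x_i|\le C\epsilon|\Delta y|\quad(i\le p).\tag{5}$$

By (3), for large $t$ we have $x_t\in\Omega_{t,b}$ whenever $b_i=\theta_ia_i(t)$ with $\theta\in[1,1+\epsilon]^p$. The piece that contains $x_t$ depends on $\theta$. By (F4), there is a fixed finite grid in this cube such that, for each large $t$, the index of the piece is constant on some grid cube. By Proposition 2, one grid cube $\Theta$ and one index work for all large $t$. After splitting $A$, they are the same for all $x\in A$.

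**Step 3: Few classes.** Let $\theta^0$ be the center of $\Theta$. Choose $h>0$ such that $\theta\in\Theta$ whenever $|\log(\theta_i/\theta_i^0)|\le h$ for all $i$. For fast $i$, $(\log|a_i|)'$ converges. Given $\epsilon_1>0$, we may therefore assume that it is within $\epsilon_1$ of a constant $c_i$, for all $x\in A$ and $t\ge t_0$.

Fix $T>t_0$. Sample $\log|a_i|-c_i\log t$ at intervals of length $h/(4\epsilon_1)$ in $\log t$, and round to mesh $h/4$. Put two points in the same *class* if all their rounded samples up to time $T$ agree. Each rounded sample has at most three possible successors. For small $\epsilon_1$, there are thus at most $C'T^\epsilon$ classes. Within a class, the values of $\log|a_i(t)|$ differ by at most $h$ on $[t_0,T]$.

Fix a class. Set $b_i(t)=\theta_i^0a_i(t)$ for fast $i$, evaluated on one member. At each time, all members then lie in the same piece of $\Omega_{t,b(t)}$. We may assume $|w_i(b)'/w_i(b)|\le\epsilon\mu_i$. So (5) gives $|\Delta y_i'+b_i\Delta y_i|\le C\epsilon\mu_i|\Delta y|$.

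By McShane's formula for Lipschitz extension, all members of the class solve one system
$$y_i'=-b_i(t)\,y_i+\mu_i(t)\,h_i(t,y),\qquad y\in\mathbb R^n,\quad t_0\le t\le T.\tag{6}$$
Here $h_i$ is $C\epsilon$-Lipschitz in $y$, measurable in $t$ and locally bounded.

The map $x\mapsto G(t_0,x_{t_0})$ is a local diffeomorphism at the points of $A$. We may assume that the factors $|w_i(b(t_0))|$ lie between $1/C'$ and $C'$. It therefore suffices to show that each class has measure $o(T^{-\epsilon})$ in the coordinates $y(t_0)$, uniformly over the classes.

**Step 4: Invariant cones.** This step is the classical graph transform. Fix a real $\kappa$ different from all $\alpha_i$, before choosing $\epsilon$. Write $y=(y_u,y_s)$, where $y_u$ collects the indices with $\alpha_i<\kappa$. Use maximum norms, and compare two solutions of (6) by differentiating a largest coordinate. For small $\epsilon$ and large $t_0$:

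- $t^\kappa|\Delta y_u|$ is nondecreasing while $|\Delta y_s|\le|\Delta y_u|$;
- $t^\kappa|\Delta y_s|$ is nonincreasing while $|\Delta y_s|\ge\sqrt\epsilon\,|\Delta y_u|$.

So two solutions that start in the same *slice* $\{y_s=\text{const}\}$ satisfy
$$|\Delta y_s(t)|\le\sqrt\epsilon\,|\Delta y_u(t)|,\qquad|\Delta y_u(t)|\ge(t/t_0)^{-\kappa}|\Delta y_u(t_0)|.\tag{7}$$
On a slice, the map $\Psi_t:y_u(t_0)\mapsto y_u(t)$ is therefore bi-Lipschitz, and hence onto. The slice evolves as a $\sqrt\epsilon$-Lipschitz graph over $y_u$.

**Step 5: Proof of (a).** Let $\beta=1/2$ in general, and $\beta=0$ for bounded trajectories. In $\mathcal H$, $h=O(t^\beta)$ implies $h'=O(t^\beta)$. So we may assume $|y(t)|\le C't^\beta$ on $A$.

If some $\alpha_i<-\beta$, take $\kappa\in(\alpha_i,-\beta)$. By (7), a class meets each slice in a set of diameter at most $C'T^{\kappa+\beta}$. By Fubini's theorem, its measure is at most $C'T^{\kappa+\beta}$. This is $o(T^{-\epsilon})$ for small $\epsilon$.

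**Step 6: Proof of (b).** By (a), we may assume that no exponent is $-\infty$. Since the fixed data violate (b), there are a unit normal $N$ to the fixed tangent space and an index $j$ with $\alpha_j\le0$ and $N_j\ne0$. Take $\kappa\in(0,a/2)$. Then $y_u$ consists of slow coordinates and includes $y_j$.

Apply (F3) to the part of $S$ where $|\langle N,\tau\rangle|\le2\epsilon|\tau|$ for all tangent vectors $\tau$. By Proposition 2, we may assume that $\pi(x_t)$ lies in one piece for all $x\in A$ and $t\ge t_0$. Any two trajectories from $A$ then satisfy
$$|\langle N,\Delta x\rangle|\le C\epsilon|\Delta x|+Ct^{-a}.$$

Let $F$ be the intersection of a class with a slice, and let $Q=\Psi_T(F)$. By (5) and (7), two points of $Q$ satisfy
$$|\langle N_u,\Delta y_u\rangle|\le C\sqrt\epsilon\,|\Delta y_u|+CT^{-a}.$$
For small $\epsilon$, the closure of $Q$ thus meets each line parallel to the $j$-th axis in a set of diameter at most $CT^{-a}$. Let $Q^+$ be the $T^{-\kappa}$-neighborhood of $Q$. Fubini's theorem gives
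$$\operatorname{vol}Q\le CT^{\kappa-a}\operatorname{vol}Q^+ .$$

By (7), $\Psi_T^{-1}(Q^+)$ lies within distance $C'$ of $F$, so its volume is at most $C'$. Finally, $\Psi_t$ is the flow of (6) restricted to the evolving graph. This is a Lipschitz vector field with divergence $-\sum_{\alpha_i<\kappa}\alpha_i+O(\epsilon)$. By Liouville's formula, $\Psi_T$ distorts ratios of volumes by at most $C'T^{C\epsilon}$. Hence
$$\operatorname{vol}F\le C'T^{\kappa-a+C\epsilon}.$$
Integrating over the slices shows that the class has measure $o(T^{-\epsilon})$ for small $\epsilon$. ∎

## C Proof of Proposition 2

Replace $f(x)$ by $f(x)-\tau$ on $\mathbb R\times\mathbb R^n$, and the trajectory by $x(t)=(t,x_t)$. We again call the dimension $n$. Now $\nabla f$ never vanishes, and $x(t)$ is within $O(\sqrt t)$ of the $\tau$-axis. We approximate the trajectory by definable manifolds of increasing dimension until it lies in one of them.

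### C.1 A Lyapunov Function for a Moving Ball

Let $P\subset\mathbb R^n\times(0,\infty)$ be a definable $C^2$ manifold that is a graph over an open subset of a linear subspace $V$. Write its points as $p=(c,\rho)$ and their projections to $V$ as $\bar p$. Let $\mathfrak p$ be an ultrafilter of definable subsets of $P$.

A *germ* is a definable function on a member of $\mathfrak p$. Inequalities, boundedness and limits of germs are understood along $\mathfrak p$. The germs form an ordered field.

Call $\mathfrak p$ *thin* if $\operatorname{dist}(\bar p,S)\ge\rho/2$, as germs, for each nonempty definable $S\subset V$ of smaller dimension than $V$. In that case each germ is $C^2$ on an open member, and (F2) gives
$$\rho|\nabla w|\le C|w|\ \text{ for every germ }w,\qquad\rho|\nabla q|=o(1)\ \text{ for every bounded germ }q.\tag{8}$$
For the second statement, apply the first to $q-\lim q$. The constant $C$ is uniform in definable families. Define the fibers
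$$F_p=\big\{c+\rho u:\ |u|\le3,\ \ \big(u,\tfrac12(|u|^2-1)\big)\perp T_pP\big\}.$$
A *lift* of an arc of the trajectory is a $C^1$ curve $p(t)$ with $x(t)\in F_{p(t)}$. We then write $u(t)=(x-c)/\rho$.

**Lemma 1.** *Let $\mathfrak p$ be thin. There are a member $P_0$, finitely many definable $C^1$ functions $\phi_j$ on $P_0$, and a bounded definable function $\mathcal L(p,e)$, nondecreasing in $e\in\mathbb R$, with the following property. Along each lift in $P_0$, $\mathcal L(p(t),f(x(t)))$ is nonincreasing. If its total decrease $\delta$ is less than one, then for some $j$,*
$$\int\big(|\dot u|+|\dot p+\nabla\phi_j|/\rho\big)\,dt\le\delta .$$

The construction adapts the argument of Kurdyka (1998) and the control functions of Kurdyka et al. (2000).

*Proof.* **Velocities.** Let $\Pi$ be the orthogonal projection onto $T_pP$. Put
$$\mathbf n=\rho\big(u,\tfrac12(|u|^2-1)\big),\qquad B\xi=\Pi(\xi,\langle u,\xi\rangle),\qquad Qv=\Pi\,d\Pi(v)\,\mathbf n .$$
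The shape operator $Q$ is symmetric, and $\|Q\|=o(1)$ by (8). For $v=(v_c,v_\rho)\in T_pP$, the relation $\mathbf n\perp v$ gives $|B^\top v|=|v_c+v_\rho u|=|v|$.

Differentiating $\Pi\mathbf n=0$ shows that a variation $(v,\xi)$ of $(p,x)$ preserves this constraint exactly when $(I-Q)v=B\xi$. So the tangent space of the fiber is $\ker B$. Let $\nabla^F$ be the gradient along the fiber, and put $\nu=|\nabla^Ff|/\rho$. A lift has velocity $v=-(I-Q)^{-1}B\nabla f$.

A *section* is a germ $x(p)=c+\rho u(p)\in F_p$. It satisfies $dx=B^\top+\rho\,du$. On a section, $-\nabla f-dx(v)$ is tangent to the fiber. So the derivative of a $C^1$ function $G(p,x)$ along the flow is
$$\dot G=d(G\circ x)(v)-\langle\nabla^FG,\ \nabla^Ff+\rho\,du(v)\rangle .\tag{9}$$
The germ $e=f\circ x$ satisfies $\nabla e=(I-Q)B\nabla f+\rho\,du^\top\nabla^Ff$. Hence $v=-(I-Q)^{-2}\nabla e+o(\rho\nu)$.

For a germ $e$, define
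$$I_e=\{a:\ |a|\le\langle\nabla q,\nabla e\rangle\text{ for some bounded germ }q\}.$$
This is a convex additive subgroup, and it is proper by (8). The entries of $\Pi$ are bounded, so $|Q\nabla e|/\rho\in I_e$. Thus on every section, and for every bounded germ $q$,
$$|v+\nabla e|/\rho,\quad dq(v)\ \in\ I_e+o(\nu).\tag{10}$$
By (8), any two germs satisfy
$$I_e\subset I_{\tilde e}+o(|e-\tilde e|/\rho^2).\tag{11}$$

We use two consequences of definable choice.

- A definable inequality that holds on all sections holds on all fibers over some member.
- Let $I$ be a proper convex subgroup, and let $h$ be definable with $h_+\in I$ on every section. Then $h\le a$ on all fibers over some member, for a single $a\in I$. To see this, fix $b>I$ and choose a section on which $2h_+\ge\min(b,\sup_{F_p}h_+)$.

**Levels where the gradient is small.** For $e\in f(F_p)$, choose definably $u(p,e)$ that minimizes $\nu$ on $F_p\cap\{f=e\}$. For other $e$, put $u(p,e)=0$. Cell decomposition gives germs $\phi_1<\dots<\phi_N$, with $N\ge1$, such that the following hold on each complementary band. The band lies inside or outside $f(F_p)$, the map $u$ is $C^2$, and each $\partial_eu_j$ has constant sign and is monotone in $e$. Put
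$$\psi(p,e)=\int_{-\infty}^e\sum_j|\partial_eu_j| .$$
This function is bounded and definable, since it is a finite sum of increments of the $u_j$. Over a smaller member, it is continuous, and $C^1$ on the bands.

Differentiating $f(c+\rho u(p,e))=e$ gives $\rho^2\nu\,\partial_e\psi\ge1$ off the levels $\phi_i$. Monotonicity gives $\partial_e\psi\le C/\min_i|e-\phi_i|$. Therefore, on the whole fiber,
$$\min_i|f-\phi_i|\le C\rho^2\nu .\tag{12}$$

**Barriers.** Put $\mu=(\phi_{i+1}-\phi_i)/\rho^2$. Suppose first that $\mu\notin I_{\phi_i}$, and let $b=(\phi_i+\phi_{i+1})/2$. On a section with $f=b$, (11) and (12) show that every element of $I_b$ is $o(\nu)$. By (9) and (10),
$$\tfrac d{dt}(f-b)=-(1+o(1))\rho^2\nu^2<0 .$$
So the level $b$ is crossed only downward. These levels divide the fibers into *slabs*. If instead $\mu\in I_{\phi_i}$, then $I_{\phi_{i+1}}=I_{\phi_i}$ by (11).

Fix a slab and one of its levels $\phi=\phi_i$, and put $I=I_\phi$. On a section in the slab, (12) gives $|e-\phi|/\rho^2\le C\nu+a$ with $a\in I$. By (10) and (11), $dq(v)\in I+o(\nu)$ for every bounded germ $q$.

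**Inside a slab.** We claim that there are a constant $C_0$ and one $a\in I$ such that, throughout the slab,
$$h:=|\dot u|+|v+\nabla\phi|/\rho\le C_0\nu+a,\qquad\tfrac d{dt}\psi(p,f)\le-\rho^2\nu\,\partial_e\psi\,\big(\tfrac34\nu-a\big).\tag{13}$$
The second inequality is asserted off the levels $\phi_i$. On sections it follows from (9) and $\rho^2\nu\,\partial_e\psi\ge1$, and definable choice makes $a$ uniform.

The first holds on sections by (8)–(10), with $C_0$ uniform over any definable family of sections. Fix $b>I$. For each real $y$, choose definably in $y$ a section on which
$$2(h-y\nu)_+\ge\min\big(b,\sup(h-y\nu)_+\big).$$
Let $C_0$ be the constant of this family and take $y=C_0$. Then $\sup(h-C_0\nu)_+\in I$, which proves the claim. We take $a>0$ unless $I=0$.

Define
$$\tilde\psi(p,e)=\int_{-\infty}^e\min\big(\partial_e\psi,\ 1/(\rho^2a)\big),\qquad k=\rho^2\partial_e\tilde\psi ,$$
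with $1/0=\infty$. Like $\psi$, this function is bounded, definable and, over some member, continuous. We have $ka\le1$ and $k\nu^2\ge\nu-a$.

Let $\chi(p,e)$ be bounded, definable and smooth near a section. Then $\frac d{dt}\chi(p,f)$ equals $\partial_e\chi\,(\dot f-de(v))$ up to an element of $I+o(\nu)$. Apply this to $\psi$ and $\tilde\psi$. Up to such elements, (13) gives
$$\tfrac d{dt}\tilde\psi(p,f)\le-k\nu\big(\tfrac34\nu-a\big)\le-\tfrac12k\nu^2+ka^2\le-\tfrac12\nu+\tfrac32a .$$

There remain the finitely many levels $e=b(p)$ where $\psi$ or $\tilde\psi$ may fail to be $C^1$, including the $\phi_i$. A lift crosses them transversally at only countably many times. At a tangency, (9) gives $\nu\le|du(v)|$, so $\nu\in I$. If $I=0$, then $\nabla\phi=0$ and (13) gives $\nabla f=0$, which is impossible. Otherwise $\tilde\psi$ is Lipschitz in $e$, so its derivative along the flow is $d[\tilde\psi(p,b(p))](v)\in I$.

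Hence $\frac d{dt}\tilde\psi\le-\nu/4+a_1$ outside countably many times, for one $a_1\in I$ with $a_1\ge a$. Choose a bounded germ $q$ with $\langle\nabla q,\nabla\phi\rangle\ge3a_1$. By (8) and (13), $\dot q\le-3a_1+o(1)(C_0\nu+a)$. So
$$\tfrac d{dt}(\tilde\psi+q)\le-\nu/8-a_1 .$$
A constant multiple of $\tilde\psi+q$ therefore decreases at rate at least $h$. Define $\mathcal L$ in this way on each slab, and add constants so that it drops by at least one at each barrier. ∎

### C.2 Approximating Manifolds

Write $d_S(t)=\operatorname{dist}(x(t),S)$. A *sheet* of dimension $k$ is, in some orthonormal coordinates, the graph of a definable $C^3$ map on an open subset of $\mathbb R^k$, with derivative of norm at most one. Every definable set is a finite union of sheets.

A sheet $\Sigma$ of dimension $k\ge1$ is a *guide* if, for every nonempty definable $S$ with $\dim S<k$, we have $d_S>0$ eventually and $d_\Sigma=o(d_S)$. The $\tau$-axis is a guide.

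Let $\Sigma$ be a guide. Put $r=d_\Sigma$, and let a bar denote projection to $\mathbb R^k$. Call a function of $t$ *small* if it is $o(\operatorname{dist}(\bar x(t),S))$ for every nonempty lower-dimensional definable $S\subset\mathbb R^k$.

Apply the definition of a guide to the frontier of $\Sigma$ together with the part of $\Sigma$ over the closure of $S$. Segments lift to paths in $\Sigma$ of comparable length. It follows that $r$ is small, and that $\bar x(t)$ eventually lies in the base of $\Sigma$ and avoids each such $S$.

Since $\bar x(t)$ is continuous and eventually avoids boundaries, it is eventually inside or outside each definable set. This defines an ultrafilter $\mathfrak p$ on $\Sigma$. Any curve in $\Sigma$ at small distance from $x(t)$ eventually lies in every member of $\mathfrak p$. By (F2), $r$ times the curvature of $\Sigma$ tends to zero. So the nearest point $c(t)\in\Sigma$ is eventually unique and $C^1$.

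Let $\rho$ be a small positive germ. Then $\mathfrak p$ is thin on $P_\rho=\{(c,\rho(c))\}$. For large $t$ with $r\le2\rho(c)$, consider the function
$$\tilde c\mapsto\big(|x-\tilde c|^2+\rho(\tilde c)^2\big)/\rho(\tilde c)$$
on the part of $\Sigma$ over the ball of radius $\rho(c)$ about $\bar c$. After rescaling by $\rho(c)$, (F2) shows that $\Sigma$ is $C^2$-close to a plane there, and $\rho$ to a constant. So the function has a unique critical point, which is nondegenerate and within $o(\rho)$ of $c$.

Criticality says exactly that $x\in F_{(\tilde c,\rho(\tilde c))}$. We call this the *inner lift*. It satisfies $|u|=r/\rho+o(1)$, and $\tilde c=c$ whenever $r=\rho(c)$.

**Lemma 2.** *For a guide $\Sigma$ of dimension $k$, one of the following holds.*

1. *$r=0$ for all large $t$.*
2. *There is a guide of dimension $k+1$.*
3. *$r/\rho(c)\to1$ for some positive germ $\rho$, and some guide $\Sigma_1$ of dimension $k$ has $d_{\Sigma_1}=o(r)$.*

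*Proof.* Suppose first that $0<\limsup r/\rho<\infty$ for some positive germ $\rho$. Then $\rho$ is small, because ratios of germs have limits. After scaling $\rho$, we may assume $r\le\rho$. Lemma 1 applied to the inner lift gives $u\to u_\infty\ne0$. The curve $\tilde c+\rho(\tilde c)u_\infty$ eventually lies in one sheet $\Sigma_1$ of dimension at most $k$, and $d_{\Sigma_1}=o(r)$. Since $\Sigma$ is a guide, $\Sigma_1$ has dimension $k$ and is a guide. This is case 3.

Otherwise the positive germs split into
$$D=\{\rho:\limsup r/\rho=\infty\},\qquad D^+=\{\rho:r/\rho\to0\}.$$
Both sets are stable under multiplication by positive constants, and all germs in $D$ are small. Consider the sets
$$\{(c,s):\ c\in\Sigma_0,\ \rho_1(c)<s<\rho_2(c)\},\qquad\Sigma_0\in\mathfrak p,\quad\rho_1\in D\cup\{0\},\quad\rho_2\in D^+ .\tag{14}$$
By cell decomposition, they generate an ultrafilter $\mathfrak q$ on $\Sigma\times(0,\infty)$.

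This ultrafilter is thin. Indeed, a given lower-dimensional set misses some set (14). Shrink the latter by requiring $4\rho_1<s<\rho_2/4$. Require also that $s$ be less than a small multiple of the distance from $\bar c$ to the boundary of the base and to the sets that (F2) gives for $\rho_1,\rho_2$. Then the ball of radius $s/2$ about $(\bar c,s)$ stays in the original set.

When $r>0$, the curve $(c,r)$ is a lift with $u=(x-c)/r$. Let $\mathcal L^{\rm out}$ be given by Lemma 1 on a set (14). We show that either case 1 holds or $(c,r)$ eventually lies in every member of $\mathfrak q$.

**The case $D=\emptyset$.** We need only show that $r$ is eventually zero or eventually positive. Let $N(c)$ be the component of $\nabla f(c)$ normal to $\Sigma$. If $N=0$ as a germ, uniqueness of solutions gives the claim. Otherwise $N/|N|\to N_\infty$. By continuity and definable choice, $\frac d{dt}\langle x-c,N_\infty\rangle<0$ whenever $r<\rho(c)$, for some positive germ $\rho$. This holds for all large $t$, so $r$ vanishes at most once thereafter.

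**The case $D\ne\emptyset$.** We must show that $r/\rho\to\infty$ for all $\rho\in D$. If not, choose $\rho\in D$ with $\rho>\rho_1$ and $\liminf r/\rho<1/2$. Let $\mathcal T=\{t:r=\rho(c)\}$. Call a complementary interval of $\mathcal T$ *high* if $r>2\rho$ somewhere on it.

We claim that $\mathcal L^{\rm out}$ decreases by a fixed amount on every late high interval. By cell decomposition, there are reals $1<s_1<s_2<2$ such that each $\langle\nabla\phi_j,\nabla\log(r/\rho)\rangle$ has constant sign for $s_1\le r/\rho\le s_2$, over some member of $\mathfrak p$. In this range, $|\nabla\log(r/\rho)|\le2/r$. A high interval crosses the range in both directions, and one of the crossings is not helped by $-\nabla\phi_j$. By Lemma 1, the decrease is at least $\min(1,\frac12\log(s_2/s_1))$.

For any germ $b$ on $\Sigma$, the bounded germ $\mathcal L^{\rm out}((c,\rho),b)$ converges. So no sufficiently late high interval starts with $f\le b(c)$ and ends with $f\ge b(c)$.

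Now let $\mathcal L^{\rm in}$ be given by Lemma 1 for $P_\rho$. For $t\in\mathcal T$, put $\ell(t)=\mathcal L^{\rm in}((c,\rho),f)$. By the inner lift, $\ell$ is nonincreasing between high intervals. For a real $y$, apply the preceding paragraph to $b=\sup\{e:\mathcal L^{\rm in}\le y\}$; there is nothing to prove if $b$ is infinite. It shows that $\ell$ eventually cannot pass from $\le y$ to $>y$. Thus $\ell$ converges along $\mathcal T$.

But infinitely many complementary intervals reach $r<\rho/2$. On each late one, $u$ moves by at least $1/3$, so $\ell$ decreases by at least $1/3$. This is a contradiction.

**The new guide.** Outside case 1, Lemma 1 now applies to the whole tail of $(c,r)$. Hence $(x-c)/r\to u_\infty$. The curve $c+ru_\infty$ eventually lies in one sheet $\Sigma_1$ of dimension at most $k+1$, and $d_{\Sigma_1}=o(r)$.

Let $\dim S\le k$. The germ $\operatorname{dist}(c+su_\infty,S)/s$ has a limit along $\mathfrak q$. If this limit were zero, there would be a definable map $c+sw(c,s)$ into $S$ with $w\to u_\infty$. By (8), its differential is $dc+u_\infty\,ds+o(1)$. This has rank $k+1$, because $u_\infty$ is normal to the limiting tangent space of $\Sigma$. That is impossible. So $d_S/r$ is bounded below, and $\Sigma_1$ is a guide of dimension $k+1$. ∎

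### C.3 End of the Proof

Let $k$ be the largest dimension of a guide. If some guide is in case 1 of Lemma 2, the trajectory eventually lies in it. Its ultrafilter then decides every definable set, and we are done.

Otherwise, every guide $\Sigma$ of dimension $k$ is in case 3. For a nonempty definable set $T$, the germ $\operatorname{dist}(c,T)/\rho(c)$ has a limit. So either $d_T=O(d_\Sigma)$ or $d_\Sigma=o(d_T)$. In particular, the distances to any two such guides are comparable in one direction.

Let $\mathcal F$ be the family of $T$ with $d_T=O(d_\Sigma)$ for every guide $\Sigma$ of dimension $k$. It contains $\mathbb R^n$. By comparability, if a finite union belongs to $\mathcal F$, then so does one of its parts. Hence $\mathcal F$ has a member $T$ of least dimension that is a sheet, and $\dim T\ge k$ by the definition of a guide.

If $\dim S<\dim T$, then $S\notin\mathcal F$. So $d_T=O(d_\Sigma)=o(d_S)$ for some $\Sigma$, and $d_S>0$ eventually. Thus $T$ is a guide, and its dimension is $k$ by maximality. Case 3 for $T$ gives $d_T>0$ eventually and a guide $\Sigma_1$ of dimension $k$ with $d_{\Sigma_1}=o(d_T)$. This contradicts $T\in\mathcal F$. ∎
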